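\documentclass[fleqn,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tn}[1]{\left\| #1 \right\|_{\mathrm{tr}}}

\begin{document}

\title{On the recovery of the norm behavior of every matrix
from its distances to prescribed spectra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $A$ be an arbitrary $n\times n$ complex matrix. We prove that the
spectral norm distances from $A$ to the matrices with $n$ prescribed
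distinct eigenvalues determine all the singular values of $g(A)$, for
every analytic function $g$. In particular, they determine $\|A^j\|_2$
and $\|e^{tA}\|_2$ exactly, which pseudospectra are known not to do.
The theorem fails if at most $n/2-1$ eigenvalues are prescribed.
We also treat the weighted distances from a matrix polynomial of degree
$m$ to those with $mn$ prescribed eigenvalues, assuming that its leading
coefficient is nonsingular and that no eigenvalue has the same modulus as
a zero of the weight polynomial. These distances determine the trace norm
of the impulse response and, when the eigenvalues are simple, all its
singular values. If moreover neither the right nor the left eigenvectors
split into two mutually orthogonal families, they determine the matrix
polynomial up to unitary equivalence and transposition.
\end{abstract}

\section{Introduction}\label{intro}

For a matrix $A\in\C^{n\times n}$ and a set $\Sigma$ of $k\le n$
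distinct complex numbers, let
\[
 D(A,\Sigma)=\min\{\|E\|_2:\ \Sigma\subseteq\sigma(A+E)\},
\]
where $\|\cdot\|_2$ is the spectral norm and $\sigma(\cdot)$ is the
spectrum. Singular value formulas and bounds for distances of this kind
go back to Malyshev \cite{malyshev}. They were developed by Lippert
\cite{lippert} for matrices, and by Papathanasiou and Psarrakos
\cite{papa} and Karow and Mengi \cite{karow} for matrix polynomials.
Kokabifar, Loghmani, Psarrakos and Karbassi \cite{klpk} introduced the
weighted distance $D_w(P,\Sigma)$ from a matrix polynomial $P(\lambda)$
to those with $k$ prescribed distinct eigenvalues, and bounded it from
both sides. All these works start from the matrix and estimate the
distance. One may also ask how much of the matrix can be read back from
the distance.

For $k=1$, this question is classical. The sublevel sets of
$D(A,\{\mu\})$ are the pseudospectra of $A$, and a main reason for
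computing them is to predict quantities such as $\|A^j\|_2$ and
$\|e^{tA}\|_2$. In 1993, Greenbaum and Trefethen \cite{gt} showed that
pseudospectra do not determine this \emph{norm behavior}; see also
\cite[Section 47]{te}. The answer remains negative for matrices with
simple eigenvalues \cite{rostand}, and Ransford and Raouafi
\cite{raouafi} showed that $\|A^2\|_2/\|B^2\|_2$ is unbounded over pairs
of $6\times6$ matrices with identical pseudospectra. Fortier Bourque and
Ransford \cite{fbr} proposed to record all the singular values of
$A-\mu I$. These data determine the similarity class \cite{agv}, and for
almost every matrix they leave only finitely many unitary similarity
classes \cite{fbr}. For $n\ge4$, they determine $\|g(A)\|_2$ within a
factor $\sqrt{n-2}$ \cite{walsh}, but still not exactly \cite{fbr}.
Relations between norm behavior and unitary similarity have been studied
for matrices of small order \cite{bcs} and for unicellular matrices
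\cite{fgs}.

In this paper, we show that the answer becomes positive, with no
exceptional matrices and no loss of a factor, when the $n$ eigenvalues of
each perturbed matrix are recorded together. Our main result, Theorem
\ref{main}, states that for arbitrary $A,B\in\C^{n\times n}$,
\[
 D(A,\Sigma)=D(B,\Sigma)\ \mbox{ whenever } |\Sigma|=n
 \quad\Longrightarrow\quad
 s_l(g(A))=s_l(g(B))\ \mbox{ for all } g \mbox{ and } l ,
\]
where $s_l$ is the $l$th largest singular value. Only sets $\Sigma$ close
to the spectrum are needed. On the other hand, the number of prescribed
eigenvalues has to grow linearly with $n$ (Example \ref{few}).

The proof has two steps. First, the distances determine the trace norm of
every $g(A)$. This rests on first order perturbation theory, in the manner
of the condition number formula of Tisseur \cite{tisseur}. Second, the
trace norms of all functions of $A$ determine all their singular values.
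That an $L^p$ norm whose exponent is not an even integer can determine
distributions is known from Rudin's equimeasurability theorem
\cite{rudin} and from its noncommutative version for complete isometries,
due to de la Salle \cite{salle}. Here no norms of block matrices are
available, and we use instead that the inverse of a function of $A$ is
again a function of $A$.

The first step works for the weighted distance of \cite{klpk} in any
degree, under a nonresonance condition on the weights (Theorem
\ref{trace}). The second does not, and for matrix polynomials we recover
the singular values only when the eigenvalues are simple. In that case, a
theorem of Loewy \cite{loewy} on principal minors allows us to recover the
polynomial itself, up to unitary transformations and transposition,
provided that its eigenvectors satisfy a connectivity condition. For monic
polynomials the condition can be dropped, at the cost of transposing
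direct summands (Theorem \ref{poly}).

Section \ref{prel} contains the definitions. In Section \ref{sectrace} we
recover trace norms, and in Section \ref{secmat} we prove the main
theorem. Section \ref{secpoly} deals with matrix polynomials that have
simple eigenvalues, and Section \ref{secex} gives examples that illustrate
the results and their limits.

\section{Preliminaries}\label{prel}

We consider $n\times n$ matrix polynomials
\begin{equation}\label{P}
 P(\lambda)=\sum_{j=0}^m A_j\lambda^j,\qquad m\ge1,\qquad \det A_m\ne0 .
\end{equation}
We set $N=mn$ and $\chi_P(\lambda)=\det P(\lambda)/\det A_m$. The $N$
zeros of $\chi_P$, counted with multiplicity, are the \emph{eigenvalues}
of $P(\lambda)$, and a simple zero is a \emph{simple} eigenvalue. The
polynomial is \emph{monic} if $A_m=I$. The symbol $\tilde P(\lambda)$
always denotes a second matrix polynomial as in (\ref{P}), with the same
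$n$ and $m$, and the objects attached to it carry a tilde. The
\emph{trace norm} of a matrix $M$ is
\begin{equation}\label{dual}
 \tn{M}=\sum_l s_l(M)=\max_{\|E\|_2\le1}\re\tr(ME).
\end{equation}

\begin{definition}[\cite{klpk}]
Fix nonnegative weights $w=\{w_0,\dots,w_m\}$ with $w_0>0$, and write
$w(\lambda)=\sum_j w_j\lambda^j$. Let $\mathcal B(P,\varepsilon,w)$ consist
of all $Q(\lambda)=\sum_j(A_j+\Delta_j)\lambda^j$ with
$\|\Delta_j\|_2\le\varepsilon w_j$ for every $j$. For a finite set
$\Sigma\subset\C$, put
\[
 D_w(P,\Sigma)=\inf\{\varepsilon\ge0:\ \mbox{some }
 Q\in\mathcal B(P,\varepsilon,w)\mbox{ has }\det Q(\mu)=0
 \mbox{ for all }\mu\in\Sigma\}.
\]
\end{definition}

A finite infimum is attained, by compactness. In \cite{klpk} it is assumed
that $|\Sigma|\le n$, whereas we allow $|\Sigma|=N$. For
$P(\lambda)=\lambda I-A$ and $w=\{1,0\}$, we have
$D_w(P,\Sigma)=D(A,\Sigma)$.

\begin{definition}
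We call $P(\lambda)$ and $\tilde P(\lambda)$ \emph{locally equidistant} if
there is an $\varepsilon_0>0$ such that
$D_w(P,\Sigma)=D_w(\tilde P,\Sigma)$ for every set $\Sigma$ of $N$ distinct
numbers for which one of the two distances is less than $\varepsilon_0$.
\end{definition}

\begin{definition}
The weights are \emph{nonresonant} for $P(\lambda)$ if no eigenvalue of
$P(\lambda)$ has the same modulus as a zero of $w(\lambda)$.
\end{definition}

The weights $\{w_0,0,\dots,0\}$ are nonresonant for every $P(\lambda)$.

\begin{definition}
For a function $g$ analytic near the eigenvalues of $P(\lambda)$, let
\[
 M_P[g]=\frac1{2\pi\mathrm i}\oint g(\lambda)P(\lambda)^{-1}\,d\lambda ,
\]
where the contour winds once around each eigenvalue and bounds a region
in which $g$ is analytic.
\end{definition}

If $P(\lambda)=\lambda I-A$, then $M_P[g]=g(A)$. In general,
$M_P[e^{t\lambda}]$ is the \emph{impulse response} of the differential
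operator $P(d/dt)$. Since $\chi_P(\lambda)P(\lambda)^{-1}$ is a
polynomial, $g$ may be replaced by its Hermite interpolant at the zeros of
$\chi_P$. Thus, we regard $g$ as an element of the $N$-dimensional algebra
$\C[\lambda]/(\chi_P)$, on which we fix any norm $\|\cdot\|$.

\section{Recovery of trace norms}\label{sectrace}

For a scalar polynomial $f$ and $\varepsilon>0$, define
\[
 h_P(f,\varepsilon)=\sup\Big\{\re\sum_{\mu\in\Sigma}f(\mu):\
 |\Sigma|=N,\ D_w(P,\Sigma)\le\varepsilon\Big\}.
\]
This quantity depends on $P(\lambda)$ only through its distances. For
$Q(\lambda)$ as in (\ref{P}), let $t_f(Q)$ be the sum of the values of $f$
at its $N$ eigenvalues.

\begin{lemma}\label{first}
For every $P(\lambda)$ as in (\ref{P}) and every polynomial $f$,
\begin{equation}\label{expansion}
 h_P(f,\varepsilon)=\re t_f(P)
 +\varepsilon\sum_{j=0}^m w_j\tn{M_P[\lambda^jf']}+O(\varepsilon^2)
 \qquad(\varepsilon\to0^+).
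\end{equation}
\end{lemma}

\begin{proof}
Let $\Gamma$ be a circle enclosing the eigenvalues of $P(\lambda)$, and let
$Q=P+\Delta\in\mathcal B(P,\varepsilon,w)$. Then
$P(\lambda)^{-1}\Delta(\lambda)=O(\varepsilon)$ on and outside $\Gamma$,
including at infinity, uniformly in $Q$. So for small $\varepsilon$, the
leading coefficient of $Q(\lambda)$ is nonsingular and all its eigenvalues
lie inside $\Gamma$. The sets $\Sigma$ in the definition of
$h_P(f,\varepsilon)$ are therefore the spectra of those members of
$\mathcal B(P,\varepsilon,w)$ whose eigenvalues are simple.

These members are dense in $\mathcal B(P,\varepsilon,w)$. To see this, fix
$Q(\lambda)$, with leading coefficient $Q_m$. The discriminant of
$\det(Q(\lambda)+E)$ is a polynomial in the constant matrix $E$. It is not
identically zero: for $E=-t^mQ_m\diag\{1,2,\dots,n\}$ and $t\to\infty$,
the eigenvalues divided by $t$ tend to the $N$ distinct $m$th roots of
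$1,2,\dots,n$. Since $w_0>0$, the admissible matrices $\Delta_0$ form a
ball with nonempty interior, and the density follows. Hence,
$h_P(f,\varepsilon)$ is the maximum of $\re t_f(Q)$ over all of
$\mathcal B(P,\varepsilon,w)$.

By the argument principle and an integration by parts,
\begin{align*}
 t_f(Q)-t_f(P)
 &=-\frac1{2\pi\mathrm i}\oint_\Gamma f'(\lambda)
   \tr\log\big(I+P(\lambda)^{-1}\Delta(\lambda)\big)\,d\lambda\\
 &=-\sum_{j=0}^m\tr\big(M_P[\lambda^jf']\,\Delta_j\big)+O(\varepsilon^2),
\end{align*}
uniformly in $Q$. The matrices $\Delta_j$ vary independently, so
(\ref{dual}) gives (\ref{expansion}).
\end{proof}

The next lemma separates the terms of the sum in (\ref{expansion}).

\begin{lemma}\label{weights}
Suppose that $w$ is nonresonant for $P(\lambda)$, and let $\delta$ be a
Lipschitz function on $\mathcal A=\C[\lambda]/(\chi_P)$ with
$\delta(0)=0$. If $\sum_jw_j\delta(\lambda^jg)=0$ for all
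$g\in\mathcal A$, then $\delta=0$.
\end{lemma}

\begin{proof}
On the space of complex valued Lipschitz functions on $\mathcal A$ that
vanish at $0$, consider the linear operator $(T\psi)(g)=\psi(\lambda g)$.
The hypothesis is $w(T)\delta=0$. After factoring $w(\lambda)$, it suffices
to prove that $T-\rho$ is injective for each zero $\rho$ of $w(\lambda)$.
Note that $\rho\ne0$.

Let $T\psi=\rho\psi$, and let $L$ be the Lipschitz constant of $\psi$.
The eigenvalues of multiplication by $\lambda$ on $\mathcal A$ are those of
$P(\lambda)$. By nonresonance, $\mathcal A=\mathcal A_-\oplus\mathcal A_+$,
where the two invariant subspaces belong to the eigenvalues of modulus less
than $|\rho|$ and greater than $|\rho|$, respectively. Write $g=g_-+g_+$
accordingly. As the integer $t$ tends to infinity,
\begin{align*}
 |\psi(g)-\psi(g_+)|&=|\rho|^{-t}|\psi(\lambda^tg)-\psi(\lambda^tg_+)|
   \le L|\rho|^{-t}\|\lambda^tg_-\|\to0,\\
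 |\psi(g_+)|&=|\rho|^t|\psi(\lambda^{-t}g_+)|
   \le L|\rho|^t\|\lambda^{-t}g_+\|\to0,
\end{align*}
where $\lambda^{-1}$ is the inverse on $\mathcal A_+$. Thus, $\psi(g)=0$.
\end{proof}

Suppose now that $P(\lambda)$ and $\tilde P(\lambda)$ are locally
equidistant. Then $h_P(f,\varepsilon)=h_{\tilde P}(f,\varepsilon)$ for all
$f$ and all small $\varepsilon$. The constant terms in (\ref{expansion}),
for $f=\lambda^j$ and $f=\mathrm i\lambda^j$, show that the two spectra have
the same power sums, so that $\chi_P=\chi_{\tilde P}$. Since every
polynomial is a derivative, the linear terms show that
$\delta(g)=\tn{M_P[g]}-\tn{M_{\tilde P}[g]}$ satisfies the equation of
Lemma \ref{weights}. We have proved the following.

\begin{theorem}\label{trace}
If $P(\lambda)$ and $\tilde P(\lambda)$ are locally equidistant and $w$ is
nonresonant for $P(\lambda)$, then $\chi_P=\chi_{\tilde P}$ and
$\tn{M_P[g]}=\tn{M_{\tilde P}[g]}$ for every $g$ analytic near the
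eigenvalues.
\end{theorem}

\section{The behavior of an arbitrary matrix}\label{secmat}

The trace norm of a single matrix determines its spectral norm only within
a factor $n$. This loss disappears when the trace norm is known on a whole
algebra.

\begin{lemma}\label{algebra}
Let $A,B\in\C^{n\times n}$ have the same characteristic polynomial $\chi$.
If $\tn{g(A)}=\tn{g(B)}$ for every polynomial $g$, then $g(A)$ and $g(B)$
have the same singular values for every polynomial $g$.
\end{lemma}

\begin{proof}
Let $\mathcal A=\C[\lambda]/(\chi)$. The evaluations at $A$ and $B$ are
unital homomorphisms on $\mathcal A$, so they commute with convergent power
series. For $t\in\mathbb R$ and $g\in\mathcal A$, put
\[
 \Theta_A(t,g)=\sum_{l=1}^n s_l\big(e^{g(A)}\big)^{2t},\qquad
 \Theta(t,g)=\Theta_A(t,g)-\Theta_B(t,g),
\]
and let $\mathcal Z$ be the set of all $t$ such that $\Theta(t,g)=0$ for
every $g\in\mathcal A$. Clearly $0\in\mathcal Z$, and
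$\frac12\in\mathcal Z$ by hypothesis. The singular values of $e^{-g(A)}$
are the reciprocals of those of $e^{g(A)}$, and likewise for $B$. Hence,
$\Theta(-t,g)=\Theta(t,-g)$ and $\mathcal Z=-\mathcal Z$.

Fix $g$. For small real $u$, the matrix
$L(u)=\log\big(e^{ug(A)}e^{ug(A)^*}\big)$ is analytic in $u$, with
$L(0)=0$, and
\[
 \Theta_A(t,ug)=\tr e^{tL(u)}=\sum_{j\ge0}\frac{t^j}{j!}\tr L(u)^j .
\]
Only the terms with $j\le d$ contribute to the coefficient of $u^d$. The
same holds for $B$. Consequently,
\begin{equation}\label{degree}
 \Theta(t,ug)=\sum_{d\ge0}c_d(t,g)\,u^d,\quad
 \mbox{where $c_d(\cdot,g)$ is a polynomial of degree at most $d$.}
\end{equation}

We prove by induction on $r=1,2,\dots$ that the function
\[
 \pi_r(f)=\tr\big[\big(f(A)f(A)^*\big)^r\big]
         -\tr\big[\big(f(B)f(B)^*\big)^r\big],\qquad f\in\mathcal A,
\]
vanishes identically. Observe that $\pi_r(e^g)=\Theta(r,g)$. By the
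induction hypothesis, which is empty for $r=1$, the set $\mathcal Z$
contains $\pm\frac12$ and all the integers of modulus less than $r$. These
are $2r+1$ distinct points, and each is a zero of every $c_d(\cdot,g)$. By
(\ref{degree}), $c_d(t,g)=0$ for all $t$, all $g$ and all $d\le2r$.

In particular, this holds for $t=r$. The function $g\mapsto\pi_r(e^g)$ is
real analytic, and $c_d(r,g)$ is its homogeneous Taylor term of degree $d$
at $0$. Therefore, $\pi_r(e^g)=O(\|g\|^{2r+1})$. Substituting
$g=\log(1+v)$, we get
\[
 \pi_r(1+v)=O(\|v\|^{2r+1})\qquad(v\to0\mbox{ in }\mathcal A).
\]
But $\pi_r(1+v)$ is a polynomial of degree at most $2r$ in the real
coordinates of $v$. So it is zero, and the induction is complete.

For every $f$, the squares of the singular values of $f(A)$ and of $f(B)$
thus have the same power sums. By Newton's identities, they coincide.
\end{proof}

Theorem \ref{trace} and Lemma \ref{algebra} together give our main result.

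\begin{theorem}\label{main}
Let $A$ and $B$ be arbitrary $n\times n$ complex matrices, and let
$\varepsilon_0>0$. Suppose that $D(A,\Sigma)=D(B,\Sigma)$ for every set
$\Sigma$ of $n$ distinct complex numbers for which one of the two distances
is less than $\varepsilon_0$. Then $A$ and $B$ have the same spectrum, and
\[
 s_l(g(A))=s_l(g(B)),\qquad l=1,2,\dots,n,
\]
for every function $g$ analytic near it. The same is true for the weighted
distances from $\lambda I-A$ and $\lambda I-B$ with $w_0,w_1>0$, provided
that $A$ has no eigenvalue of modulus $w_0/w_1$.
\end{theorem}

It follows that $g(A)$ and $g(B)$ have the same size in every unitarily
invariant norm. The matrices $A$ and $B$ are also similar, because
$(A-\mu I)^j$ and $(B-\mu I)^j$ have equal ranks for all $\mu$ and $j$.

\begin{remark}
The theorem identifies exactly the information contained in the first order
expansion. Indeed, by (\ref{expansion}) and Lemma \ref{algebra}, for
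$w=\{1,0\}$ the relation
$h_{\lambda I-A}(f,\varepsilon)=h_{\lambda I-B}(f,\varepsilon)+o(\varepsilon)$
holds for all $f$ if and only if $g(A)$ and $g(B)$ have the same singular
values for all polynomials $g$. (For the converse, note that
$|\det(A-\mu I)|$ determines the characteristic polynomial.)

There is also an approximate version, with a loss. If
$D(A,\Sigma)\le c\,D(B,\Sigma)$ whenever $|\Sigma|=n$, then
$h_{\lambda I-B}(\pm f,\varepsilon)\le h_{\lambda I-A}(\pm f,c\varepsilon)$.
The constant terms in (\ref{expansion}) must then agree, and the linear
terms give $\tn{g(B)}\le c\tn{g(A)}$. Hence,
$\|g(B)\|_2\le cn\|g(A)\|_2$.
\end{remark}

\begin{remark}\label{pencil}
Lemma \ref{algebra} does not extend to all matrix polynomials. For
$c_1,c_2>0$,
\[
 P(\lambda)=\begin{bmatrix}\lambda/c_1&-1/(c_1c_2)\\0&\lambda/c_2\end{bmatrix}
 \quad\mbox{has}\quad
 M_P[g]=\begin{bmatrix}c_1g(0)&g'(0)\\0&c_2g(0)\end{bmatrix}.
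\]
Here $\tn{M_P[g]}^2=(c_1+c_2)^2|g(0)|^2+|g'(0)|^2$ depends on $c_1,c_2$
only through their sum, while the singular values of $M_P[1]$ are $c_1$
and $c_2$.
\end{remark}

\section{Matrix polynomials with simple eigenvalues}\label{secpoly}

In this section, $P(\lambda)$ and $\tilde P(\lambda)$ have the same $N$
simple eigenvalues $\lambda_1,\dots,\lambda_N$. Then
\begin{equation}\label{res}
 P(\lambda)^{-1}=\sum_{i=1}^N\frac{R_i}{\lambda-\lambda_i},\qquad
 R_i=x_iy_i^*,
\end{equation}
where $x_i$ and $y_i$ are suitably scaled right and left eigenvectors. For
$c\in\C^N$ we write $R(c)=\sum_ic_iR_i$, so that
$M_P[g]=R(g(\lambda_1),\dots,g(\lambda_N))$. The standard basis vectors of
$\C^N$ are denoted by $e_1,\dots,e_N$.

\begin{lemma}\label{simple}
If $\tn{R(c)}=\|\tilde R(c)\|_{\mathrm{tr}}$ for every $c\in\C^N$, then
$R(c)$ and $\tilde R(c)$ have the same singular values for every $c$.
\end{lemma}

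\begin{proof}
We may assume that $n\ge2$. We first show that, for each $i$,
\begin{equation}\label{top}
 s_1(R(c))=s_1(\tilde R(c))\quad\mbox{for all $c$ near $e_i$.}
\end{equation}
Since $R_i$ has rank one,
\begin{equation}\label{det}
 \det(R_i+uF)=u^{n-1}\tr(R_i\adj F)+u^n\det F
\end{equation}
for every matrix $F$. The polynomial $c\mapsto\tr(R_i\adj R(c))$ is not
identically zero. Indeed, by (\ref{res}) and (\ref{det}), its value at the
point with $c_i=0$ and $c_j=1/(\lambda_i-\lambda_j)$ $(j\ne i)$ is the
residue of $1/\det P(\lambda)$ at $\lambda_i$. The same applies to
$\tilde P(\lambda)$, so both polynomials are nonzero for $c$ in a dense
set. Fix such a $c$.

By Rellich's theorem \cite[Section II.6]{kato}, the eigenvalues of
$(R_i+uR(c))^*(R_i+uR(c))$ can be labeled so as to be analytic in the real
variable $u$. One of them is positive at $u=0$. The other $n-1$ are
nonnegative and vanish there, hence to order at least $2$. By (\ref{det}),
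their product vanishes to order exactly $2(n-1)$, so each vanishes to order
exactly $2$. Thus, for small real $u$,
\[
 \tn{R_i+uR(c)}=a(u)+|u|\,b(u),\qquad a(u)=s_1(R_i+uR(c)),
\]
with $a$ and $b$ analytic at $0$. The hypothesis gives
$a+ub=\tilde a+u\tilde b$ for $u>0$, and $a-ub=\tilde a-u\tilde b$ for
$u<0$. By analyticity both identities hold near $0$, whence $a=\tilde a$.
The two sides of (\ref{top}) are real analytic on a ball centered at $e_i$,
being simple nonzero singular values there. They agree near the center, and
hence throughout the ball, on a dense family of lines through $e_i$. This
proves (\ref{top}).

Next, consider the polynomial
\[
 \Phi(s,c,d)=\det\Big(sI-\sum_{i,j}c_id_jR_iR_j^*\Big),\qquad
 s\in\C,\quad c,d\in\C^N .
\]
For $d=\bar c$, its roots in $s$ are the squared singular values of $R(c)$.
Let $\phi$ be an irreducible factor of $\Phi$, normalized to be monic in
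$s$. As $\Phi$ is homogeneous in $(s,c)$ and also in $(s,d)$, so is $\phi$.
Hence, $\phi=s^r-\beta(c,d)s^{r-1}+\cdots$, with $r\ge1$ and $\beta$
bilinear. The form $\beta(c,\bar c)$ is a sum of $r$ squared singular
values of $R(c)$. It is nonnegative, and it is nonzero because some $R(c)$
is nonsingular by (\ref{res}). So $\beta(e_i,e_i)>0$ for some $i$.

Now $\Phi(\cdot,e_i,e_i)$ has exactly one nonzero root, which is simple,
and this root must belong to $\phi$. Therefore, $\phi$ is not a repeated
factor of $\Phi$, and $\phi(s_1(R(c))^2,c,\bar c)=0$ for $c$ near $e_i$. By
(\ref{top}), the resultant of $\phi$ and $\tilde\Phi$ with respect to $s$
vanishes at $(c,\bar c)$ for all $c$ near $e_i$. It then vanishes
identically, and $\phi$ divides $\tilde\Phi$. This holds for each
irreducible factor, and none is repeated, so $\Phi$ divides $\tilde\Phi$.
Both are monic of degree $n$ in $s$, and thus they are equal.
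\end{proof}

To recover the polynomial itself, we use the following theorem of Loewy
\cite{loewy}; see also \cite[Theorem 1.1]{cggr}. The submatrix of $K$ with
rows in $S$ and columns in $S'$ is denoted by $K[S,S']$. A square matrix is
\emph{irreducible} if the directed graph of its nonzero entries is strongly
connected.

\begin{theorem}[Loewy]\label{loewy}
Let $K$ and $\tilde K$ be matrices of order $q\ge4$ whose corresponding
principal minors are all equal. Suppose that $K$ is irreducible and that,
for every index set $S$ with $2\le|S|\le q-2$, one of $K[S,S^c]$ and
$K[S^c,S]$ has rank at least $2$. Then $\tilde K=EKE^{-1}$ or
$\tilde K=EK^TE^{-1}$ for a nonsingular diagonal matrix $E$.
\end{theorem}

\begin{definition}
The \emph{right graph} of a family of rank one matrices $R_i=x_iy_i^*$
joins two indices $i$ and $j$ when $x_i^*x_j\ne0$. The \emph{left graph}
joins them when $y_i^*y_j\ne0$. The graphs of $P(\lambda)$ are those of its
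residues in (\ref{res}).
\end{definition}

\begin{lemma}\label{rankone}
Let $R_1,\dots,R_\nu$ and $\tilde R_1,\dots,\tilde R_\nu$ be $n\times n$
matrices of rank one such that $\sum_ic_iR_i$ and $\sum_ic_i\tilde R_i$ have
the same singular values for all $c\in\C^\nu$. If both graphs of the first
family are connected, then there are unitary matrices $U$ and $V$ such that
either $\tilde R_i=UR_iV^*$ for all $i$, or $\tilde R_i=UR_i^TV^*$ for all
$i$.
\end{lemma}

\begin{proof}
The two families satisfy the same linear relations. So we may discard any
$R_j$ that is a multiple of an earlier $R_i$, and the graphs remain
connected. The case $\nu=1$ is clear. Assume then that $\nu\ge2$ and that
no two of the $R_i$ are proportional.

Let $X=[\,x_1\ \cdots\ x_\nu\,]$, $Y=[\,y_1\ \cdots\ y_\nu\,]$, $G=X^*X$,
$H=Y^*Y$ and
\[
 K=\begin{bmatrix}0&H\\G&0\end{bmatrix}.
\]
With $D_c=\diag\{c_1,\dots,c_\nu\}$, we have
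\[
 \det\Big(I-\sum_{i,j}c_id_jR_iR_j^*\Big)=\det(I-D_cHD_dG)
 =\det\big(I-(D_c\oplus D_d)K\big).
\]
The left side is the same for the two families when $d=\bar c$, and hence
for all $c$ and $d$. Comparing coefficients, we see that $K$ and $\tilde K$
have the same principal minors. The matrix $K$ is irreducible, because $G$
and $H$ have positive diagonals and the graphs are connected.

Suppose that the rank condition of Theorem \ref{loewy} fails for a set
$S=\mathcal I\cup(\nu+\mathcal J)$, where
$\mathcal I,\mathcal J\subseteq\{1,\dots,\nu\}$ and
$2\le|\mathcal I|+|\mathcal J|\le2\nu-2$. This means that
\begin{equation}\label{cut}
\begin{aligned}
 \rank H[\mathcal I,\mathcal J^c]+\rank G[\mathcal J,\mathcal I^c]&\le1,\\
 \rank H[\mathcal I^c,\mathcal J]+\rank G[\mathcal J^c,\mathcal I]&\le1 .
\end{aligned}
\end{equation}
If $\mathcal I=\mathcal J$, both submatrices in the first line are nonzero
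by connectivity. If neither set contains the other, both of them contain a
diagonal entry. So one set properly contains the other, and after replacing
$S$ by $S^c$ if necessary, $\mathcal J\subsetneq\mathcal I$.

Let $\mathcal V=\mathcal I\setminus\mathcal J$. The nonzero Gram matrices
$H[\mathcal V,\mathcal V]$ and $G[\mathcal V,\mathcal V]$ are submatrices of
$H[\mathcal I,\mathcal J^c]$ and $G[\mathcal J^c,\mathcal I]$,
respectively. By (\ref{cut}), these four matrices have rank one, and
$H[\mathcal I^c,\mathcal J]=0$. The $R_v$ with $v\in\mathcal V$ are thus
proportional, so $\mathcal V$ is a singleton $\{v\}$. The bounds on
$|\mathcal I|+|\mathcal J|$ now show that $\mathcal J$ and $\mathcal I^c$
are nonempty. For $j\in\mathcal J$ and $l\in\mathcal I^c$, the vanishing of
a $2\times2$ minor of $H[\mathcal I,\mathcal J^c]$ gives
$H_{jv}H_{vl}=H_{jl}H_{vv}=0$. So in the left graph there is no edge
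between $\mathcal J$ and $\mathcal I^c$, and $v$ has neighbors in at most
one of these two sets. This contradicts connectivity.

Theorem \ref{loewy} therefore applies. Replacing every $R_i$ by
$R_i^T=\bar y_i\bar x_i^*$ replaces $K$ by $K^T$, so we may assume that
\[
 \tilde H=D_aHD_b^{-1}\quad\mbox{and}\quad\tilde G=D_bGD_a^{-1}
\]
for nonsingular diagonal matrices $D_a$ and $D_b$. The diagonal entries
show that $a_i/b_i>0$, that is, $a_i\bar b_i>0$. Since $H$ and $\tilde H$
are Hermitian, $a_i\bar b_i=\bar a_jb_j$ whenever $H_{ij}\ne0$. By
connectivity, $a_i\bar b_i$ does not depend on $i$, and after multiplying
$a$ and $b$ by the same positive number we have $D_b^{-1}=D_a^*$. Then
$\tilde X$ and $XD_a^{-1}$ have the same Gram matrix, and so do $\tilde Y$
and $YD_a^*$. Hence, $\tilde X=UXD_a^{-1}$ and $\tilde Y=VYD_a^*$ with $U$
and $V$ unitary, which gives $\tilde R_i=UR_iV^*$.
\end{proof}

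For monic polynomials, a disconnected graph signals a direct sum.

\begin{lemma}\label{monic}
If $P(\lambda)$ is monic, then its two graphs have the same connected
components. For each component $\mathcal I$, the orthogonal projection
$\Pi$ onto the span of $\{x_i:i\in\mathcal I\}$ commutes with $P(\lambda)$.
\end{lemma}

\begin{proof}
Let $\mathcal I$ be a component of the right graph with
$\mathcal I^c\ne\emptyset$. By (\ref{res}), the $x_i$ span $\C^n$. So
$\C^n$ is the orthogonal sum of the spaces $\mathcal X_1$ and
$\mathcal X_2$ spanned by the $x_i$ with $i\in\mathcal I$ and
$i\in\mathcal I^c$, respectively. In the corresponding block form of
$P(\lambda)$, the blocks $P_{11}$ and $P_{22}$ are monic, and $P_{12}$ and
$P_{21}$ have degree less than $m$.

For $i\in\mathcal I$, we have $P_{11}(\lambda_i)x_i=0$ and
$P_{21}(\lambda_i)x_i=0$. Thus, $|\mathcal I|\le m\dim\mathcal X_1$, and
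similarly $|\mathcal I^c|\le m\dim\mathcal X_2$. Both must be equalities.
So the $\lambda_i$ with $i\in\mathcal I$ are all the eigenvalues of
$P_{11}$, and they are simple. It follows that $P_{21}P_{11}^{-1}$ has no
poles. As it vanishes at infinity, $P_{21}=0$. In the same way $P_{12}=0$,
and $\Pi$ commutes with $P(\lambda)$.

Consequently, $y_i\in\mathcal X_1$ for $i\in\mathcal I$ and
$y_i\in\mathcal X_2$ otherwise, so $\mathcal I$ is a union of components of
the left graph. The same argument for $P(\lambda)^T$ exchanges the roles of
the two graphs.
\end{proof}

We can now state the result for matrix polynomials.

\begin{theorem}\label{poly}
Let $P(\lambda)$ and $\tilde P(\lambda)$ be locally equidistant matrix
polynomials as in (\ref{P}). Suppose that all the eigenvalues of
$P(\lambda)$ are simple and that $w$ is nonresonant for $P(\lambda)$.
\begin{description}
\item[(a)] $M_P[g]$ and $M_{\tilde P}[g]$ have the same singular values for
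 every $g$ analytic near the eigenvalues.
\item[(b)] If both graphs of $P(\lambda)$ are connected, then
 $\tilde P(\lambda)=UP(\lambda)V$ or $\tilde P(\lambda)=UP(\lambda)^TV$ for
 some constant unitary matrices $U$ and $V$.
\item[(c)] If both polynomials are monic, then $P(\lambda)$ is unitarily
 similar to a direct sum $P_1(\lambda)\oplus P_2(\lambda)$ and
 $\tilde P(\lambda)$ is unitarily similar to
 $P_1(\lambda)\oplus P_2(\lambda)^T$, where one summand may be absent.
\end{description}
\end{theorem}

\begin{proof}
By Theorem \ref{trace}, the two polynomials have the same simple
eigenvalues and satisfy the hypothesis of Lemma \ref{simple}. This gives
(a). Part (b) follows from (a), Lemma \ref{rankone} and (\ref{res}).

For (c), we may assume that $n\ge2$. The product
$s_1(R_i+R_j)\,s_2(R_i+R_j)$ equals $\|R_i\|_2\|R_j\|_2$ times the sine of
the angle between $x_i$ and $x_j$ times the sine of the angle between $y_i$
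and $y_j$. So the singular values tell whether $i$ and $j$ are nonadjacent
in both graphs. By (a) and Lemma \ref{monic}, the graphs of $P(\lambda)$
and $\tilde P(\lambda)$ have the same components.

Fix a component $\mathcal I$, with projections $\Pi$ and $\tilde\Pi$. Then
$\sum_{i\in\mathcal I}R_i/(\lambda-\lambda_i)=\Pi P(\lambda)^{-1}$. By Lemma
\ref{rankone}, there are unitary $U$ and $V$ with
\[
 \tilde\Pi\tilde P(\lambda)^{-1}=U\Pi P(\lambda)^{-1}V^*,
\]
or with the same identity for $P(\lambda)^T$ and $\Pi^T$. Consider the first
case, the second being identical. Multiplying by $\lambda^m$ and letting
$\lambda\to\infty$ gives $\tilde\Pi=U\Pi V^*$. Hence,
$\tilde\Pi=\tilde\Pi^*\tilde\Pi=V\Pi V^*$ and $U\Pi=\tilde\Pi V=V\Pi$. So
$U$ may be replaced by $V$, and the summands of the two polynomials that
belong to $\mathcal I$ are unitarily similar. Collecting the summands of the
first kind in $P_1(\lambda)$ and the others in $P_2(\lambda)$ proves (c).
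\end{proof}

\begin{remark}
Unitary equivalence and transposition preserve eigenvalues and the spectral
norms of the coefficients, so they preserve $D_w(P,\Sigma)$ for all $w$ and
$\Sigma$. Thus, (b) is an exact characterization. Under its hypotheses, the
small distances for one nonresonant choice of weights determine all
distances for all weights. For fixed $w$, these hypotheses hold on an open
and dense set of matrix polynomials. For density, start from a polynomial
with simple eigenvalues and pass to $SP(t\lambda)T$, with suitable $S$ and
$T$ near $I$ and $t$ near $1$.
\end{remark}

\section{Examples}\label{secex}

All the examples concern matrices and the unweighted distance. The first
one shows how the distances separate two matrices that the data of
\cite{fbr} cannot tell apart.

\begin{example}
For $\alpha,\beta\in(0,\pi/4]$, let
\[
 A_{\alpha,\beta}=\begin{bmatrix}
 0&\sec\alpha&0&1\\ 0&0&\sec\beta\csc\beta&0\\
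 0&0&0&\csc\alpha\\ 0&0&0&0\end{bmatrix}.
\]
By \cite[Theorem 5.1]{fbr}, the matrices $A_{\alpha,\beta}-\mu I$ and
$A_{\beta,\alpha}-\mu I$ have the same singular values for every $\mu$.
Lemma \ref{first} with $f=\lambda^3$ gives
\[
 \sup\Big\{\re\sum_{\mu\in\Sigma}\mu^3:\ |\Sigma|=4,\
 D(A_{\alpha,\beta},\Sigma)\le\varepsilon\Big\}
 =\frac{12(\sin\alpha+\cos\alpha)}{\sin2\alpha\,\sin2\beta}\,\varepsilon
 +O(\varepsilon^2).
\]
For $\alpha\ne\beta$, the coefficient of $\varepsilon$ changes when
$\alpha$ and $\beta$ are exchanged.
\end{example}

Next, we show that no fixed number of prescribed eigenvalues can replace
$n$ in Theorem \ref{main}.

\begin{example}\label{few}
Let $J=\left[\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right]$,
$n\ge2k+2$ and $0\le t\le1$. Let $A_t$ be the direct sum of $k$ copies of
$J$, one copy of $tJ$ and a zero matrix of order $n-2k-2$. The number
\[
 s_2(tJ-\mu I)=\tfrac12\big(\sqrt{t^2+4|\mu|^2}-t\big)
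\]
is nonincreasing in $t$, so $s_n(A_t-\mu I)=s_2(J-\mu I)$. For
$1\le|\Sigma|\le k$, we obtain
\[
 D(A_t,\Sigma)=\max_{\mu\in\Sigma}s_2(J-\mu I).
\]
Indeed, each point of $\Sigma$ by itself gives a lower bound, and the
largest of these is attained by assigning every point to its own copy of
$J$. The distances do not depend on $t$, but $s_{k+1}(A_t)=t$. Hence,
Theorem \ref{main} fails for sets of at most $n/2-1$ points.

The same argument applies to the $6\times6$ matrices $A$ and $B$ of
\cite{raouafi}, which have identical pseudospectra and arbitrarily large
$\|A^2\|_2/\|B^2\|_2$. The direct sums of $k$ copies of $A$ and of $B$ have
equal distances for all sets of at most $k$ points. So for $n=6k$, such
distances do not determine the norm of the square within any factor.
\end{example}

The last example shows that, for multiple eigenvalues, the conclusion of
Theorem \ref{main} is no longer equivalent to that of Theorem
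\ref{poly}(c).

\begin{example}
For positive definite $3\times3$ matrices $S$ and $T$, consider the
$9\times9$ matrix
\[
 A=\begin{bmatrix}0&S^{1/2}&0\\0&0&T^{1/2}\\0&0&0\end{bmatrix}.
\]
Every function of $A$ has the form $F=aI+bA+cA^2$. Put $\tau=|a|^2-s$ and
$\kappa=-s/\tau$. For $\tau\ne0$, eliminating the first block of $F^*F-sI$
and factoring $T^{1/2}$ out of the last block row and column gives
\[
 \det(F^*F-sI)=\tau^3\det T\,\det\begin{bmatrix}
 \kappa|b|^2S+\tau I&\kappa\bar bcS+\bar abI\\
 \kappa b\bar cS+a\bar bI&\kappa|c|^2S+|b|^2I+\tau T^{-1}\end{bmatrix}.
\]
The two blocks in the first column commute, so this equals
\[
 \det\Big(\tau^3I-s\tau|b|^2(S+T)-s\big(|b^2-ac|^2-s|c|^2\big)ST\Big).
\]
Thus, the singular values of all functions of $A$ depend only on the cubic
$\det\big(ST+x(S+T)+yI\big)$, which is monic in $y$. Its coefficients are
real, because for real $x$ the matrix $(S+xI)(T+xI)$ has the same
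characteristic polynomial as its adjoint. So the cubic is described by $9$
real numbers. The pairs $(S,T)$ form a set of real dimension $18$, and
therefore some cubic is shared by a set of pairs of dimension at least $9$.

A unitary similarity between two matrices of the above form preserves the
kernels of the matrix and of its square, and so it is block diagonal. The
middle blocks of $A^*A$ and $AA^*$ are $S$ and $T$, so the two pairs are
simultaneously unitarily similar. Such classes of pairs have dimension at
most $8$. Consequently, there are infinitely many unitary similarity classes
with the same singular values of all functions, whereas transposing direct
summands produces only finitely many.

These matrices cannot be separated by the first order expansion
(\ref{expansion}). We do not settle here whether the full distance function
determines every matrix with multiple eigenvalues up to unitary similarity
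and transposition of direct summands.
\end{example}

\end{document}
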